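# Co-regularized Spectral Clustering: Sharp Thresholds for Exact Recovery from Multiple Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study co-regularized spectral clustering, a standard method for clustering objects observed through several graphs. When does it label every object correctly? Existing guarantees only bound the fraction of errors, and entrywise eigenvector theory does not apply to its coupled nonconvex objective. We answer the question for stochastic block models with a fixed number of views and communities. At logarithmic degree there is an explicit exponent $J$ such that recovery is exact if $J>1$, while $n^{1-J+o(1)}$ nodes are misclustered if $J<1$. This holds for global maximizers and for the output of a polynomial-time alternating algorithm. We also determine the threshold of linked matrix factorization. The proofs expand solutions of the Karush–Kuhn–Tucker (KKT) conditions in a series, an idea of Shi, Fattahi, and Al Kontar, and show that the series converges row by row on sparse random graphs. The exponent reveals that co-regularization gives *less* weight to stronger views and can be worse than adding the graphs. A linear read-out of the same embedding attains the information-theoretic threshold.

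## 1 Introduction

Many datasets describe one population through several graphs, such as different relations in a social network or different assays on the same genes. The simplest way to cluster such data is *early fusion*: add the adjacency matrices and run spectral clustering. Kumar, Rai, and Daumé (2011) proposed a widely used alternative. Their *co-regularized* method keeps one spectral embedding per view and rewards agreement among the embeddings.

The two methods are understood very unevenly. For a single graph with two symmetric communities, spectral clustering achieves exact recovery down to the information-theoretic threshold (Abbe et al., 2020). For co-regularization, the strongest guarantee we know is the consistency theorem of Paul and Chen (2020). It concerns a global maximizer and bounds the misclustered fraction by an inverse power of the degree. At logarithmic degree, this neither gives exact recovery nor tells us whether coupling the views helps.

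> **Question:** When does co-regularized spectral clustering recover every label, and how does it compare with adding the views?

Our starting point is a result about a different problem. To separate shared, unique, and sparse components of several matrices, Shi, Fattahi, and Al Kontar (2024) need entrywise control of a constrained least-squares fit with no closed form. They solve its KKT conditions as a series, with products of noise matrices on the left of each term and Lagrange multipliers on the right. The multipliers depend on the data in a complicated way, but only their norms matter. We use this idea to answer the question.

## 2 Problem Statement

There are $n$ nodes with labels $z_i\in[k]$, where $k\ge2$. Community $c$ has $n_c=(\pi_c+o(1))n$ members, with $\pi_c>0$. We observe symmetric adjacency matrices $A_1,\dots,A_L$ with zero diagonals. All entries above the diagonals are independent, and

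$$\mathbb P\big(A_v(i,j)=1\big)=\frac dn\,B_v(z_i,z_j).\tag{1}$$

The parameters $k,L,\pi,B_v$ are fixed, and $d\ge\log n$. The critical scale is $d=\log n$.

Given couplings $\gamma_{uv}=\gamma_{vu}\ge0$, co-regularization maximizes

$$F(X)=\sum_v\operatorname{tr}(U_v^\top A_vU_v)+\sum_{u<v}\gamma_{uv}\|U_u^\top U_v\|_F^2\tag{2}$$

over $X=[U_1,\dots,U_L]$, where each $U_v\in\mathbb R^{n\times k}$ has orthonormal columns. It outputs one designated block $U_o$. As in Paul and Chen (2020), the inputs are adjacency matrices.

Both schemes of Kumar et al. have this form. The *pairwise* scheme couples every two views equally. The *centroid* scheme appends an empty view $o$, with $B_o=0$, and couples each other view only to $o$.

We compare (2) with early fusion, which uses the top $k$ eigenvectors of $\sum_v\omega_vA_v$. We also treat the other coupled estimator analyzed by Paul and Chen, *linked matrix factorization*:

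$$\max_{U^\top U=I_k}\ \sum_v\|U^\top A_vU\|_F^2.\tag{3}$$

Every embedding is rounded in the same way. We take the centers of any constant-factor approximate $k$-means solution for its rows, and assign each row to its nearest center. Errors are counted up to a permutation of the labels.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{2,\infty}$ for the largest row norm. "With high probability" means with probability tending to one. Random $o(\cdot)$ terms are understood in probability, uniformly over nodes. Constants may depend on the fixed parameters.

### 2.1 Challenges

*Challenge 1: The embeddings depend on one another.* At a maximizer, $U_v$ spans an eigenspace of $A_v+\sum_{u\ne v}\gamma_{uv}U_uU_u^\top$. The second term is as large as the signal and depends on every edge, so entrywise results for matrices with independent entries do not apply. We instead prove one expansion that holds simultaneously for all solutions of a family of matrix equations.

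*Challenge 2: Row sums do not control the series.* Shi et al. bound products of noise matrices by their row sums, which are small in their setting. Here both the row sums and the multipliers have order $d$, so that argument gives a bound that can grow geometrically. We show that every noise factor after the first costs only $O(d/\log d)$.

### 2.2 Summary of Contributions

**Sharp thresholds.** We find the exact recovery threshold of (2) and (3), and the exponent of the number of errors below it. Communities may be unbalanced, individual views may be rank deficient, and the couplings may be chosen from the data.

**A uniform entrywise expansion.** We extend first-order entrywise eigenvector analysis at logarithmic degree to all bounded solutions of $X=\sum_vA_vX\Theta_v$ with $\|\Theta_v\|=O(1/d)$.

**Comparisons and remedies.** We give a model in which no coupling improves on the plain sum, while linked factorization is optimal. We also give data-driven couplings that are optimal for planted partitions, and a read-out that is optimal for every model covered by our analysis of (2).

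Section 3 reviews earlier work. Sections 4 and 5 give the conditions and the algorithm. Section 6 states the results and Section 7 applies them. The appendices contain the proofs.

## 3 Related Work

**Multi-view clustering.** Paul and Chen (2020) is the closest work. Their consistency results allow $k$ and $L$ to grow, which ours do not. Huang, Weng, and Feng (2023) study the choice of weights in early fusion. Row-wise guarantees exist for methods that first embed each view separately (Zheng and Tang, 2022; Agterberg, Lubberts, and Arroyo, 2022) and for multi-kernel spectral clustering (Lin et al., 2026). Jing et al. (2021) analyze a regularized tensor iteration related to (3). These works do not determine the threshold of (2) or (3).

**Information-theoretic limits.** Exact recovery is governed by the Chernoff–Hellinger divergence. See Abbe and Sandon (2015) for one graph and Yun and Proutière (2016) for labeled edges. Their algorithms attain the limit by refining an initial partition, as does the multilayer method of Chen, Liu, and Ma (2022). Dhara et al. (2024) and Gaudio and Liu (2024) attain it in censored and labeled models by combining eigenvectors of several matrices. For general $k$ they assume distinct nonzero population eigenvalues.

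**Entrywise analysis.** Series bounds for eigenvectors appear in Erdős et al. (2013) and Eldridge, Belkin, and Wang (2018), at degrees above a higher power of $\log n$. Netrapalli et al. (2014) use such series for deterministic sparse noise, and Shi et al. (2024) extend them to coupled KKT systems. Abbe et al. (2020) reach degree $\log n$ through leave-one-out arguments and a Bernoulli row-concentration inequality. We apply those two tools to the individual terms of the KKT series, so we never need a leave-one-out copy of the optimizer.

## 4 Identifiability Conditions

### 4.1 Incoherence

Let $Z\in\{0,1\}^{n\times k}$ be the membership matrix and let $U^\star=Z\operatorname{diag}(n_c)^{-1/2}$. Its columns are orthonormal, and $\|U^\star\|_{2,\infty}=O(n^{-1/2})$. With $\Pi=\operatorname{diag}(\pi)$, the signal in view $v$ is

$$\bar A_v:=\tfrac dnZB_vZ^\top=d\,U^\star(M_v+o(1))U^{\star\top},\qquad M_v=\Pi^{1/2}B_v\Pi^{1/2}.$$

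### 4.2 Sparsity

We assume throughout that each $B_v$ is either entrywise positive or zero. Put $E_v=A_v-\bar A_v$. There is a constant $K$, larger than all entries of all $B_v$, such that with high probability

$$\|E_v\|\le K\sqrt d,\qquad\max_i\sum_j|E_v(i,j)|\le Kd\qquad\text{for all }v.\tag{4}$$

The second bound follows from Chernoff's inequality. The first follows from Theorem 5.2 of Lei and Rinaldo (2015): if a graph has independent edges with probabilities at most $\Delta/n$, and $\Delta\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt\Delta$ with probability at least $1-1/n$. The diagonal of $\bar A_v$ adds at most $1$.

In particular, $\|A_v\|=O(d)$ and $\|A_vU^\star\|_{2,\infty}=O(d/\sqrt n)$.

### 4.3 Misalignment

Suppose that $\gamma_{uv}/d\to g_{uv}$ in probability, for constants $g_{uv}$. Let $\mathcal L(g)$ be the Laplacian of the graph on the views with weights $g_{uv}$, and define

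$$H(g)=\operatorname{diag}(M_1,\dots,M_L)+\mathcal L(g)\otimes I_k.$$

Our condition for (2) is $H(g/2)\succ0$.

To interpret it, suppose that the coupling graph is connected and all $M_v\succeq0$. A null vector of $H(g/2)$ must then have equal blocks, lying in the kernel of every $M_v$. So the condition says exactly that no direction is invisible to all views. This is the misalignment condition of Shi and Al Kontar (2024), applied to the kernels. Indefinite $M_v$ are also allowed if $\sum_vM_v\succ0$ and the connected coupling is scaled up sufficiently.

## 5 Algorithm

We do not need to solve (2) globally.

**Definition (Admissibility).** A feasible $X$ is *admissible* if $F(X)\ge F([U^\star,\dots,U^\star])$ and no change of a single block increases $F$ by more than $1/n$.

Global maximizers are admissible. So is the output of the alternating method of Kumar et al., with the following initialization and stopping rule.

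**Algorithm 1 (Alternating maximization).**

1. Set every $U_v$ to the top $k$ eigenvectors of $\sum_uA_u$.
2. Let $G_v=A_v+\sum_{u\ne v}\gamma_{uv}U_uU_u^\top$. If replacing some $U_v$ by the top $k$ eigenvectors of $G_v$ increases $F$ by more than $1/n$, make that replacement and repeat this step.
3. Return $X$.

With high probability there are $O(nd)$ updates (Appendix A).

The *multiplier matrix* of $X$ is the $kL\times kL$ matrix $\Lambda$ with blocks

$$\Lambda_{vv}=U_v^\top G_vU_v,\qquad\Lambda_{uv}=-\gamma_{uv}U_u^\top U_v\quad(u\ne v).$$

## 6 Recovery Analysis

We will show that each estimator behaves like a vote among neighbors, with a $k\times k$ weight matrix $W_v$ for each view.

| Estimator $U$ | Condition | Weight $W_v$ |
|---|---|---|
| Block $U_o$ of an admissible point of (2) | $H(g/2)\succ0$ | $[H(g)^{-1}]_{vo}$ |
| Global maximizer of (3) | $\sum_uM_u^2\succ0$ | $M_v(\sum_uM_u^2)^{-1}$ |
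| Early fusion with fixed $\omega$ | $\sum_u\omega_uM_u\succ0$ | $\omega_v(\sum_u\omega_uM_u)^{-1}$ |

In all three cases $\sum_vM_vW_v=I$. For the first, this holds because the block rows of $H(g)$ sum to $[M_1,\dots,M_L]$.

Let $m_c=\pi_c^{-1/2}e_c$ and $\lambda^a_{vc}=\pi_cB_v(a,c)$. For communities $a\ne b$, define

$$h^{ab}_{vc}=m_c^\top W_v(m_b-m_a),\qquad\tau_{ab}=\tfrac12(\pi_b^{-1}-\pi_a^{-1}),$$

$$\psi_{ab}(t)=\sum_{v,c}\lambda^a_{vc}\big(e^{th^{ab}_{vc}}-1\big),\qquad J=\min_{a\ne b}\ \sup_{t\ge0}\ \{t\tau_{ab}-\psi_{ab}(t)\}.\tag{5}$$

Sums over pairs $(v,c)$ always omit empty views.

**Theorem 1 (Sharp threshold).** *For each estimator in the table, under its condition, $0<J<\infty$ and the following hold.*

1. *There is an orthogonal matrix $O$ such that*
$$\Big\|UO-\frac1d\sum_vA_vU^\star W_v\Big\|_{2,\infty}=o(n^{-1/2}).$$
2. *If $\liminf Jd/\log n>1$, rounding recovers every label with high probability.*
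3. *If $d=\log n$ and $J<1$, rounding misclusters $n^{1-J+o(1)}$ nodes with high probability.*

The benchmark for $J$ is the Chernoff–Hellinger exponent

$$J^\star=\min_{a\ne b}\max_{0\le t\le1}\sum_{v,c}\Big[t\lambda^b_{vc}+(1-t)\lambda^a_{vc}-(\lambda^b_{vc})^t(\lambda^a_{vc})^{1-t}\Big].$$

Section 7 shows that co-regularization can have $J<J^\star$. The loss comes from rounding a single block, and it can be repaired.

Let $\hat Z$ be the membership matrix obtained by rounding $U_o$, and set $\hat D_v=(X\Lambda)_vU_v^\top\hat Z$, where $(\cdot)_v$ denotes block $v$. Let $\bar D^a_{vc}$ be the mean of column $c$ of $\hat D_v$ over estimated cluster $a$. Assign node $i$ to

$$\arg\max_a\ \sum_{v,c}\big[\hat D_v(i,c)\log\bar D^a_{vc}-\bar D^a_{vc}\big].\tag{6}$$

These are the degree-profile scores of Abbe and Sandon (2015), evaluated on a linear image of row $i$ of $X$.

**Theorem 2 (Optimal read-out).** *Suppose that $X$ is admissible and $H(g/2)\succ0$. If $\liminf J^\star d/\log n>1$, rule (6) recovers every label with high probability.*

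### 6.1 Proof Sketch of Theorem 1

**Step 1: Consistency.** Comparing objective values shows that each block is close to $U^\star$ in Frobenius norm, after rotation.

**Step 2: Multipliers.** It follows that $\Lambda/d\to H(g)$. The KKT conditions then take the form $X=\sum_vA_vX\Theta_v+R$, with $\|\Theta_v\|=O(1/d)$ and negligible $R$.

**Step 3: Series expansion.** Iterating this equation gives a series in which only the first two terms matter in any row.

**Step 4: Large deviations.** Those terms are linear in the node's neighbor counts, whose tails give (5).

### 6.2 The Key Expansion

Step 3 rests on the following result.

**Theorem 3 (Uniform expansion).** *Fix $r$ and $C_0$. There is a constant $C$ such that, with high probability, the following holds simultaneously for all $X,R\in\mathbb R^{n\times r}$ and $\Theta_1,\dots,\Theta_L\in\mathbb R^{r\times r}$. If*

$$X=\sum_vA_vX\Theta_v+R,\qquad\|X\|\le C_0,\qquad\|\Theta_v\|\le C_0/d,$$

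*then*

$$\Big\|X-\sum_vA_vU^\star U^{\star\top}X\Theta_v\Big\|_{2,\infty}\le C\Big(\frac1{\sqrt n\log d}+\|R\|\Big).$$

The coefficients may depend on the graphs in any way. Beyond (4), randomness enters only through the next lemma, in which they do not appear.

**Lemma 4 (Noise products).** *Let $K_1=K+\log L+2$ and $\rho=4K_1d/\log d$. With high probability, for every column $x$ of $Z$, every $s\ge1$, and all $v_1,\dots,v_s\in[L]$,*

$$\|E_{v_s}\cdots E_{v_1}x\|_\infty\le Kd\,\rho^{s-1}.$$

## 7 Case Studies

Multiplying all $B_v$ and $g_{uv}$ by a constant multiplies $J$ and $J^\star$ by that constant. Each strict inequality below therefore yields models in which one method recovers every label and another fails.

### 7.1 Planted Partitions

Let $\pi_c=1/k$. Suppose that each nonempty view has diagonal entries $p_v$ and off-diagonal entries $q_v$ in $B_v$, with $p_v>q_v>0$. Put $\mu_v=(p_v-q_v)/k$. Each $W_v$ acts on $\mathbf 1^\perp$ as a scalar $w_v$, and

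$$J=\frac1k\sup_{t\ge0}\sum_v\big[p_v(1-e^{-tw_v})+q_v(1-e^{tw_v})\big],\qquad J^\star=\frac1k\sum_v(\sqrt{p_v}-\sqrt{q_v})^2.\tag{7}$$

The plain sum has equal weights, and linked factorization has $w_v\propto\mu_v$. The centroid scheme has

$$w_v\propto\frac{g_{vo}}{g_{vo}+\mu_v}.\tag{8}$$

With a common coupling, a view with a larger eigengap thus receives a smaller weight.

**Corollary 5.**

1. *$J\le J^\star$, with equality exactly when $w_v\propto\log(p_v/q_v)$.*
2. *For $L\ge2$ views with identical parameters, the plain sum attains $J^\star$. The pairwise scheme has $J<J^\star$ for every $g>0$.*
3. *Suppose that $p_v+q_v$ is the same for all views but $p_v-q_v$ is not. For every common $g>0$, the centroid scheme has a strictly smaller exponent than the plain sum.*
4. *Let $\xi_{v1}\ge\xi_{v2}$ be the two largest eigenvalues of $A_v$. The centroid scheme attains $J^\star$ with the data-driven couplings*
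$$\gamma_{vo}=\frac{\xi_{v2}\,\ell_v}{2\max_u\ell_u-\ell_v},\qquad\ell_v=\log\frac{\xi_{v1}+(k-1)\xi_{v2}}{\xi_{v1}-\xi_{v2}}.$$

### 7.2 Complementary Views

Tuning does not suffice in general. Take four equal communities, and let $\chi_1,\chi_2,\chi_3=\chi_1\chi_2\in\{\pm1\}^4$ encode their three splits into pairs. Let view $v$ see only split $v$:

$$B_v=\beta(\mathbf 1\mathbf 1^\top+\varepsilon\chi_v\chi_v^\top),\qquad v=1,2,3,\quad\beta>0,\quad0<\varepsilon<1.$$

**Corollary 6.** *Linked factorization attains $J^\star=2\beta(1-\sqrt{1-\varepsilon^2})$. Early fusion with any positive weights has $J<J^\star$. For every connected coupling, with or without a centroid, and every output block, co-regularization satisfies*

$$J\le J_{\rm sum}=\tfrac\beta4\big(\sqrt{3+3\varepsilon}-\sqrt{3-\varepsilon}\big)^2,$$

*where $J_{\rm sum}$ is the exponent of the plain sum. Moreover, $J_{\rm sum}/J^\star\to1/3$ as $\varepsilon\to0$.*

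## 8 Conclusion

The KKT series identifies co-regularized spectral clustering with an explicit weighted vote, which determines its exact recovery threshold. The weights can be poor, but the full embedding retains enough information for optimal recovery.

Our results concern adjacency matrices and fixed $k$ and $L$. They do not cover the normalized Laplacians in the original proposal of Kumar et al., a growing number of views, or the boundary $J=1$.

## Appendix A: Details of Algorithm 1

The initialization maximizes the coupling term of $F$. Among points with equal blocks, it also maximizes the trace term. Its value is therefore at least $F([U^\star,\dots,U^\star])$, and the output is admissible. The total increase of $F$ is at most $2k\sum_v\|A_v\|=O(d)$, so there are $O(nd)$ updates.

**Lemma 7 (Approximate KKT conditions).** *With high probability, every admissible $X$ satisfies*

$$[A_1U_1,\dots,A_LU_L]=X\Lambda+R_0,\qquad\|R_0\|_F=O(\sqrt{d/n}).\tag{9}$$

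*Proof.* Let $P_v=U_vU_v^\top$. By the definition of $\Lambda$, block $v$ of $R_0$ is $(I-P_v)G_vU_v$.

Let $\xi$ be the $k$-th largest eigenvalue of $G_v$, and split $G_v-\xi I=G_+-G_-$ into positive and negative parts. The largest gain from changing block $v$ is

$$\operatorname{tr}(G_+(I-P_v))+\operatorname{tr}(G_-P_v)\le1/n.$$

Since $\|G_\pm\|\le2\|G_v\|=O(d)$,

$$\|(I-P_v)G_vU_v\|_F^2\le2\|(I-P_v)G_+\|_F^2+2\|G_-P_v\|_F^2\le4\|G_v\|/n.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

We first prove Lemma 4 and Theorem 3, and then apply them to the three estimators.

### B.1 Proof of Lemma 4

Set $\kappa_0=1$ and $\kappa_s=Kd\rho^{s-1}$ for $s\ge1$. For large $n$ we have $8K\sqrt d\le\rho\le Kd$, so

$$K\sqrt d\,\kappa_{s-1}\le\kappa_s/3\qquad(s\ge1).\tag{10}$$

*Long products.* If $s\ge\log n$, then (4) bounds the Euclidean norm of the product by

$$(K\sqrt d)^s\sqrt n\le(K\sqrt{ed})^s\le\rho^s\le\kappa_s.$$

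*One row.* Fix $i$, $v$, and a vector $y$ with

$$y_i=0,\qquad\|y\|_\infty\le\kappa,\qquad\|y\|_2^2\le\kappa^2n/d.\tag{11}$$

The function $(e^u-1-u)/u^2$ is increasing, so $e^u-1-u\le du^2/\log^2d$ whenever $|u|\le\log d$. For $\theta=\pm(\log d)/\kappa$, this gives

$$\log\mathbb Ee^{\theta(E_vy)_i}\le\frac{Kd}n\sum_j\big(e^{\theta y_j}-1-\theta y_j\big)\le\frac{Kd}n\cdot\frac{d\|y\|_2^2}{\kappa^2}\le Kd.$$

By Markov's inequality, except with probability $2e^{-(K_1-K)d}\le2n^{-2-\log L}$,

$$|(E_vy)_i|\le K_1\kappa d/\log d=\kappa\rho/4.\tag{12}$$

*The good event.* Let $E_v^{(i)}$ be $E_v$ with row and column $i$ set to zero. Write

$$y_s=E_{v_s}\cdots E_{v_1}x,\qquad y_s^{(i)}=E^{(i)}_{v_s}\cdots E^{(i)}_{v_1}x,\qquad y_0=y_0^{(i)}=x.$$

The vector $y_s^{(i)}$ is independent of all edges at node $i$. For $s\ge1$, its $i$-th entry is zero.

There are $O(n^{1+\log L}\log n)$ choices of $x,i,v$ and a sequence of length $1\le s<\log n$. Condition on the edges away from $i$ and take a union bound. With high probability, for every such choice, if $y_s^{(i)}$ satisfies (11) with $\kappa=3\kappa_s$, then it satisfies (12). We work on this event and on (4).

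*Induction.* The bound $\|y_1\|_\infty\le\kappa_1$ is the row-sum bound in (4). Suppose that the lemma holds for all lengths up to $s<\log n$.

The matrix $E_v-E_v^{(i)}$ is supported on row and column $i$. Hence, for any $y$,

$$\|(E_v-E_v^{(i)})y\|_2\le|(E_vy)_i|+K\sqrt d\,|y_i|.$$

Put $\delta_j=\|y_j-y_j^{(i)}\|_2$, so that $\delta_0=0$. The identity

$$y_j-y_j^{(i)}=E^{(i)}_{v_j}\big(y_{j-1}-y_{j-1}^{(i)}\big)+\big(E_{v_j}-E^{(i)}_{v_j}\big)y_{j-1}$$

gives $\delta_j\le K\sqrt d\,\delta_{j-1}+\kappa_j+K\sqrt d\,\kappa_{j-1}$ for $j\le s$. By (10) and induction on $j$, we get $\delta_j\le2\kappa_j$. Therefore

$$\|y_s^{(i)}\|_\infty\le3\kappa_s,\qquad\|y_s^{(i)}\|_2\le(K\sqrt d)^s\sqrt n\le\kappa_s\sqrt{n/d}.$$

Thus (11) holds with $\kappa=3\kappa_s$. For every $i$ and $v$,

$$|(E_vy_s)_i|\le|(E_vy_s^{(i)})_i|+\|E_v\|\delta_s\le\tfrac34\rho\kappa_s+2K\sqrt d\,\kappa_s\le\kappa_{s+1}.\qquad\blacksquare$$

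### B.2 Proof of Theorem 3

We argue deterministically on (4) and the event of Lemma 4. Define $\mathcal E(Y)=\sum_vE_vY\Theta_v$. Then $\|\mathcal E(Y)\|\le LKC_0d^{-1/2}\|Y\|$, and this factor is below $1/2$ for large $n$.

Put $X_0=\sum_v\bar A_vX\Theta_v$. It has the form $U^\star Q$ with $\|Q\|=O(1)$. The equation for $X$ reads $X=X_0+R+\mathcal E(X)$, so

$$X=\sum_{s\ge0}\mathcal E^s(X_0+R),\qquad\mathcal E^s(X_0)=\sum_{v_1,\dots,v_s}E_{v_s}\cdots E_{v_1}U^\star\,Q\,\Theta_{v_1}\cdots\Theta_{v_s}.$$

The terms containing $R$ have total norm at most $2\|R\|$. For $s\ge1$, Lemma 4 gives

$$\|\mathcal E^s(X_0)\|_{2,\infty}\le\frac C{\sqrt n}\Big(\frac{LC_0\rho}d\Big)^{s-1}.$$

Since $\rho/d=O(1/\log d)$, summing over $s\ge2$ yields

$$\|X-X_0-\mathcal E(X_0)\|_{2,\infty}\le\frac C{\sqrt n\log d}+2\|R\|.$$

Let $P^\star=U^\star U^{\star\top}$. Then $\sum_vA_vP^\star X\Theta_v=X_0+\mathcal E(P^\star X)$. Also,

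$$P^\star X-X_0=P^\star(R+\mathcal E(X))=U^\star Q',\qquad\|Q'\|\le\|R\|+C/\sqrt d.$$

The case $s=1$ of Lemma 4 gives $\|\mathcal E(U^\star Q')\|_{2,\infty}\le C\|Q'\|/\sqrt n$. The triangle inequality completes the proof. ∎

### B.3 Proof of Part 1

*Co-regularization.* Let $N_v=(I-P_v)U^\star$ and $N=[N_1,\dots,N_L]$. We use

$$U^{\star\top}P_vU^\star=I-N_v^\top N_v,\qquad k-\|U_u^\top U_v\|_F^2=\tfrac12\|P_u-P_v\|_F^2\ge\tfrac12\|N_u-N_v\|_F^2.$$

By (4), replacing each $A_v$ by $\bar A_v$ changes $F$ by $O(\sqrt d)$, uniformly. Admissibility therefore implies

$$0\ge\frac{F([U^\star,\dots,U^\star])-F(X)}d\ge\sum_v\operatorname{tr}(N_vM_vN_v^\top)+\frac12\sum_{u<v}g_{uv}\|N_u-N_v\|_F^2-o(1).$$

The last expression equals $\operatorname{tr}(NH(g/2)N^\top)-o(1)$, so $\|N\|_F=o(1)$.

The singular values of $N_v$ are the sines of the principal angles between $U_v$ and $U^\star$. Rotating individual blocks preserves admissibility, so we may assume $\|U_v-U^\star\|_F=o(1)$ for all $v$. Then $U_u^\top U_v\to I$ and $U_v^\top A_vU_v/d\to M_v$. Consequently

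$$\Lambda/d\to H(g)\succeq H(g/2)\succ0.$$

Let $I_{(v)}$ be the $kL\times kL$ coordinate projection onto block $v$. Equation (9) becomes

$$X=\sum_vA_vX\,I_{(v)}\Lambda^{-1}-R_0\Lambda^{-1}.$$

The coefficients have norm $O(1/d)$, and the remainder has norm $O((nd)^{-1/2})$. Apply Theorem 3. Since $\|A_vU^\star\|_{2,\infty}=O(d/\sqrt n)$, we may replace $U^{\star\top}U_v$ and $d\Lambda^{-1}$ by their limits. This gives

$$\Big\|X-\frac1d[A_1U^\star,\dots,A_LU^\star]H(g)^{-1}\Big\|_{2,\infty}=o(n^{-1/2}).\tag{13}$$

Block $o$ of (13) is the claim.

*Linked factorization.* Let $Q=U^{\star\top}U$ and $N=(I-UU^\top)U^\star$. The objective divided by $d^2$ is $\sum_v\|Q^\top M_vQ\|_F^2+o(1)$, and

$$\|Q^\top M_vQ\|_F^2\le\|M_vQ\|_F^2=\operatorname{tr}M_v^2-\operatorname{tr}(NM_v^2N^\top).$$

Comparison with $U^\star$ gives $\|N\|_F=o(1)$. After rotation, $S_v:=U^\top A_vU=d(M_v+o(1))$. Stationarity gives $\sum_vA_vUS_v=U\sum_vS_v^2$. Apply Theorem 3 with $\Theta_v=S_v(\sum_uS_u^2)^{-1}$ and pass to the limit as before.

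*Early fusion.* The trace comparison above, with one block and no coupling, gives $\|U-U^\star\|_F=o(1)$ after rotation. Apply Theorem 3 with $\Theta_v=\omega_v(\sum_u\omega_uU^\top A_uU)^{-1}$. ∎

### B.4 Proof of Parts 2 and 3

*Reduction to neighbor counts.* Let $y_i^\top$ be row $i$ of $\sqrt n\,UO$. Section B.3 gives $\sum_i\|y_i-m_{z_i}\|^2=o(n)$. Every constant-factor $k$-means solution thus has cost $o(n)$. Each $m_c$ must then lie within $o(1)$ of a center $\hat m_c$, and these $k$ centers are distinct.

Let $D_v=A_vZ$, so $D_v(i,c)$ counts the neighbors of $i$ in community $c$ and view $v$. Define

$$T_{ab}(i)=\frac1d\sum_{v,c}h^{ab}_{vc}D_v(i,c).$$

By Part 1 and (4), the $y_i$ are uniformly bounded, and

$$\tfrac12\big(\|y_i-\hat m_a\|^2-\|y_i-\hat m_b\|^2\big)=T_{ab}(i)-\tau_{ab}+o(1).\tag{14}$$

Choose a deterministic $\eta_n\to0$ that bounds all these remainders with high probability.

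*The exponent.* Fix $a\ne b$ and drop these indices from $h,\psi,\tau,T$. For any community $a'$, we have $\sum_c\lambda^{a'}_{vc}m_c^\top=m_{a'}^\top M_v$. Together with $\sum_vM_vW_v=I$, this gives

$$\psi'(0)=m_a^\top(m_b-m_a)<\tau<m_b^\top(m_b-m_a)=\sum_{v,c}\lambda^b_{vc}h_{vc}.\tag{15}$$

In particular $h\ne0$, so $\psi$ is strictly convex.

If some $h_{vc}>0$, then $\psi'(t)\to\infty$ as $t\to\infty$. Otherwise $\psi'(t)\to0$, and (15) gives $\tau<0$. In both cases there is a unique $t_*>0$ with $\psi'(t_*)=\tau$. The supremum in (5) is attained there, with value $J_{ab}\in(0,\infty)$.

*Upper bound.* For $z_i=a$, independence gives $\mathbb Ee^{t_*dT(i)}\le e^{d(\psi(t_*)+o(1))}$. Hence

$$\mathbb P\big(T(i)\ge\tau-\eta_n\big)\le e^{-d(J_{ab}-o(1))}.\tag{16}$$

By (14), every misclustered node satisfies one of these events. The expected number of such nodes is at most $kne^{-d(J-o(1))}$. Markov's inequality proves Part 2 and the upper bound in Part 3. It also shows that there are $o(n)$ errors, so our matching of centers to communities is the optimal permutation.

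*Lower bound.* Let $d=\log n$, and choose $a,b$ with $J_{ab}=J<1$. As in Abbe, Bandeira, and Hall (2016), we obtain independence by restricting to a set $\mathcal I$ of $\lfloor n/\log^3n\rfloor$ nodes of community $a$.

Fix $t>t_*$ close enough to $t_*$ that $J_t:=t\psi'(t)-\psi(t)<1$. Put $x_{vc}=\lambda^a_{vc}e^{th_{vc}}$. Call $i\in\mathcal I$ *marked* if, for every $(v,c)$, it has exactly $\lfloor x_{vc}d\rfloor$ neighbors in view $v$ among the members of community $c$ outside $\mathcal I$.

These events are independent across $i$. Stirling's formula for the binomial probabilities shows that each has probability

$$\exp\Big(-d\sum_{v,c}\Big[x_{vc}\log\frac{x_{vc}}{\lambda^a_{vc}}-x_{vc}+\lambda^a_{vc}\Big]+o(d)\Big)=n^{-J_t+o(1)}.$$

So $n^{1-J_t+o(1)}$ nodes are marked with high probability.

The edges inside $\mathcal I$ are independent of the marks. A given node has such an edge with probability $O(\log^{-2}n)$. By conditional Markov's inequality, at least half of the marked nodes have none, with high probability.

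For those nodes, $T(i)=\psi'(t)+o(1)>\tau+\eta_n$. By (14), they are misclustered. Finally, $J_t\to J$ as $t\downarrow t_*$, which proves the lower bound. ∎

## Appendix C: Remaining Proofs

**Proof of Theorem 2.** The matrices $\hat D_v$ are unchanged by rotations of the blocks, so we use the rotations of Section B.3. Multiplying (13) by $\Lambda=d(H(g)+o(1))$ gives

$$\|(X\Lambda)_v-A_vU^\star\|_{2,\infty}=o(d/\sqrt n).$$

By (16), $\hat Z$ has $o(n)$ errors after relabeling. Hence $U_v^\top\hat Z=U^{\star\top}Z+o(\sqrt n)$. Since $U^\star U^{\star\top}Z=Z$, we obtain $\|\hat D_v-D_v\|_{2,\infty}=o(d)$.

All entries of $D_v$ are $O(d)$, and edge counts between communities concentrate. Therefore $\bar D^a_{vc}/d\to\lambda^a_{vc}$. The score of $b$ minus the score of $a$ in (6) is then

$$\sum_{v,c}D_v(i,c)\log\frac{\lambda^b_{vc}}{\lambda^a_{vc}}-d\sum_{v,c}(\lambda^b_{vc}-\lambda^a_{vc})+o(d).$$

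Repeat the Chernoff bound (16) with $h_{vc}=\log(\lambda^b_{vc}/\lambda^a_{vc})$ and $\tau=\sum_{v,c}(\lambda^b_{vc}-\lambda^a_{vc})$. Then $t\tau-\psi(t)$ is the expression in the definition of $J^\star$. A union bound finishes the proof. ∎

**Proof of (7), (8), and Corollary 5.** On $\mathbf 1^\perp$, the matrix $M_v$ acts as $\mu_v$. We have $\tau_{ab}=0$ and $h^{ab}_{vc}=kw_v(1_{c=b}-1_{c=a})$. Rescaling $t$ gives the formula for $J$. Symmetry and concavity place the maximum in $J^\star$ at $t=1/2$.

For co-regularization, $w$ solves $(\operatorname{diag}(\mu)+\mathcal L(g))w=e_o$, where $\mu_o=0$ for a centroid. In the centroid scheme, row $v\ne o$ reads $(\mu_v+g_{vo})w_v=g_{vo}w_o$. Since $w_o>0$, this is (8).

1. Summand $v$ in (7) is at most $(\sqrt{p_v}-\sqrt{q_v})^2$, with equality only when $tw_v=\frac12\log(p_v/q_v)$. The supremum is attained by Section B.4.

2. In the pairwise scheme, $(Lg+\mu)w_v=g\sum_uw_u+1_{v=o}$. The weights are therefore unequal, and item 1 applies.

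3. Let $\sigma=p_v+q_v$. Summand $v$ equals $k\mu_v\sinh(tw_v)-\sigma(\cosh(tw_v)-1)$. By (8), $w_v$ is strictly decreasing in $\mu_v$. At the maximizing $t>0$, Chebyshev's sum inequality shows that replacing each $\mu_v$ by the mean $\bar\mu$ strictly increases the sum. Each resulting term is at most $\sup_{x\ge0}\{k\bar\mu\sinh x-\sigma(\cosh x-1)\}$. Summing these bounds and dividing by $k$ gives exactly the exponent of the plain sum.

4. Weyl's inequality and (4) give $\xi_{v1}/d\to(p_v+(k-1)q_v)/k$ and $\xi_{v2}/d\to\mu_v$. Thus $\ell_v\to\log(p_v/q_v)$. The ratio in (8) is the limit of $\ell_v/(2\max_u\ell_u)$, so item 1 applies. ∎

**Proof of Corollary 6.** We have $M_v\chi_u=\beta\varepsilon1_{u=v}\chi_u$ and $M_v\mathbf 1=\beta\mathbf 1$. The conditions of Theorem 1 therefore hold for all three estimators. Moreover, $W_v\chi_u=w_{vu}\chi_u$ for scalars $w_{vu}$, and $\sum_vM_vW_v=I$ forces $w_{uu}=1/(\beta\varepsilon)$.

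Any two communities $a,b$ are separated by exactly two splits, say $\chi_1$ and $\chi_2$. Then

$$h^{ab}_{vc}=2\sum_{u=1,2}w_{vu}\chi_u(b)\chi_u(c).$$

Put $x_{vu}=2tw_{vu}$ and $x=x_{11}=x_{22}$. Summing over $c$ gives

$$\frac{\psi_{ab}(t)}\beta=(\cosh x-\varepsilon\sinh x)(\cosh x_{12}+\cosh x_{21})+\cosh x_{31}\cosh x_{32}+\varepsilon\sinh x_{31}\sinh x_{32}-3.\tag{17}$$

On nonnegative arguments, (17) is strictly increasing in each $x_{vu}$ with $v\ne u$.

For linked factorization these arguments vanish. Maximizing $-\psi_{ab}$ gives $2\beta(1-\sqrt{1-\varepsilon^2})$. This equals $J^\star$, whose maximum is at $t=1/2$ by symmetry.

For early fusion, $w_{vu}=\omega_v/(\omega_u\beta\varepsilon)>0$, so its exponent is strictly smaller. With equal weights, (17) becomes $\frac{3+\varepsilon}2(\cosh2x-1)-\varepsilon\sinh2x$. Minimizing gives the stated $J_{\rm sum}$.

For co-regularization, the vector $w=(w_{vu})_v$ satisfies $(\mathcal L(g)+\beta\varepsilon e_ue_u^\top)w=e_o$, that is, $\mathcal L(g)w=e_o-e_u$. At every vertex other than $u$, its value is at least the weighted average of its neighbors' values. By connectedness, its minimum is attained at $u$. Hence every $x_{vu}\ge x$, and (17) gives $J\le J_{\rm sum}$.

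Finally, $J^\star\sim\beta\varepsilon^2$ and $J_{\rm sum}\sim\beta\varepsilon^2/3$ as $\varepsilon\to0$. ∎

## References

- E. Abbe, A. Bandeira, and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.
- E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.
- E. Abbe and C. Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.
- J. Agterberg, Z. Lubberts, and J. Arroyo. Joint spectral clustering in multilayer degree-corrected stochastic blockmodels. Preprint, 2022.
- S. Chen, S. Liu, and Z. Ma. Global and individualized community detection in inhomogeneous multilayer networks. *Ann. Statist.*, 2022.
- S. Dhara, J. Gaudio, E. Mossel, and C. Sandon. The power of two matrices in spectral algorithms for community recovery. *IEEE Trans. Inf. Theory*, 2024.
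- J. Eldridge, M. Belkin, and Y. Wang. Unperturbed: Spectral analysis beyond Davis–Kahan. *ALT*, 2018.
- L. Erdős, A. Knowles, H.-T. Yau, and J. Yin. Spectral statistics of Erdős–Rényi graphs I: Local semicircle law. *Ann. Probab.*, 2013.
- J. Gaudio and H. Liu. Spectral recovery in the labeled SBM. Preprint, 2024.
- S. Huang, H. Weng, and Y. Feng. Spectral clustering via adaptive layer aggregation for multi-layer networks. *J. Comput. Graph. Statist.*, 2023.
- B.-Y. Jing, T. Li, Z. Lyu, and D. Xia. Community detection on mixture multilayer networks via regularized tensor decomposition. *Ann. Statist.*, 2021.
- A. Kumar, P. Rai, and H. Daumé III. Co-regularized multi-view spectral clustering. *NeurIPS*, 2011.
- J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.
- Z. Lin, G. Pan, Z. Zhang, and Y. Zhou. Multi-kernel spectral clustering: Entrywise eigenvector perturbation bounds and exact recovery. arXiv:2608.08704, 2026.
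- P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. Non-convex robust PCA. *NeurIPS*, 2014.
- S. Paul and Y. Chen. Spectral and matrix factorization methods for consistent community detection in multi-layer networks. *Ann. Statist.*, 2020.
- N. Shi and R. Al Kontar. Personalized PCA: Decoupling shared and unique features. *JMLR*, 2024.
- N. Shi, S. Fattahi, and R. Al Kontar. Triple component matrix factorization: Untangling global, local, and noisy components. *JMLR*, 2024.
- S.-Y. Yun and A. Proutière. Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*, 2016.
- R. Zheng and M. Tang. Limit results for distributed estimation of invariant subspaces in multiple networks inference and PCA. arXiv:2206.04306, 2022.
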